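\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\znac}{z^{NAC}}
\newcommand{\zcg}{z^{CG}}
\newcommand{\eps}{\epsilon}
\newcommand{\cf}{\check f}

\title{Refinement versus Regrouping in Aggregated Column Generation\\
for Two-Stage Stochastic Mixed-Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated column generation computes the Dantzig--Wolfe bound of a two-stage
stochastic mixed-integer program from master problems in which groups of
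nonanticipativity constraints are replaced by their sums. Few groups often
suffice in experiments, but the known guarantees allow complete disaggregation.
We determine how many are needed. Let $n$ be the number of first-stage
variables and $\eps$ the normalized accuracy. A simple \emph{regrouping} method
reaches accuracy $\eps$ with $O(\eps^{-1}\log(n/\eps))$ aggregated constraints
and $O(\eps^{-2}\log(n/\eps))$ master problems, for any number of scenarios.
Both orders are optimal for $\eps\ge n^{-1/10}$. In the same range, every
deterministic method that only refines its partition in response to master
solutions needs $n^{\Omega(1/\eps^2)}$ constraints, and this is also tight.
More generally, $q$ phases of refinement with at most $N\ge n$ groups suffice
exactly when $q\log N$ is at least of order $\eps^{-2}\log n$. Splitting by the
sign of the residual is an optimal refinement rule for binary first-stage
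variables, but has no scenario-independent guarantee for continuous ones. When
the relaxation has a sharp binary optimum, we recover the bound exactly with a
number of constraints independent of the number of scenarios.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a two-stage stochastic mixed-integer program (SMIP), a first-stage decision
$x\in X\subseteq\mathbb{R}^n$ is fixed, one of $K$ scenarios is observed, and a
mixed-integer recourse problem is then solved. Let $p_k>0$ be the probability of
scenario $k\in[K]:=\{1,\dots,K\}$, and let $f_k(x)$ be the first-stage cost plus
the optimal recourse cost in that scenario. With one copy of the first-stage
decision per scenario, the problem reads
\begin{equation}
\label{eq:smip}
\min\Bigl\{\sum_{k=1}^K p_kf_k(x_k):\ x_k\in X,\ x_k=\bar x\quad
\forall\,k\in[K]\Bigr\}.
\end{equation}
The $nK$ equations $x_{k,i}=\bar x_i$ are the \emph{nonanticipativity
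constraints} (NACs). Convexifying each scenario separately gives the
\emph{nonanticipativity bound} $\znac$, which underlies both branch-and-price
\cite{lulli} and dual decomposition \cite{caroe} for SMIPs.

Column generation for this bound is slowed by the number of NACs in its master
problem. Kothari, Luedtke and Marshall \cite{klm} therefore proposed
\emph{aggregated column generation}, which partitions the NACs into groups and
keeps one constraint per group. Their most effective variant, \emph{partition
refinement}, sums the constraints of each group and splits violated groups by
the sign of the residual. Its final master had on average $6.3\%$ as many
linking rows as the full master on a test problem with binary first-stage
variables, and $40.7\%$ as many on a problem that also has continuous ones. The
accompanying guarantee is finite termination, possibly with every group a
singleton. This leaves open whether a small partition with a strong bound
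always exists, whether it can be found by solving only small masters, and
whether refinement is a good way to find it. We show that the first two
questions have positive answers and that, in the worst case, the third has a
negative one.

These questions also arise for earlier aggregation methods. Dynamic constraint
aggregation \cite{elhallaoui} and the dynamic separation of aggregated rows
\cite{costa} reduce the master in combinatorial applications, and we know of no
nontrivial bound on the number of rows they generate. For stochastic
\emph{linear} programs, Song and Luedtke \cite{song} show that a small exact
partition of the scenarios exists under simple recourse, and Forcier and
Lecl\`ere \cite{forcier} give an iteration bound that is exponential in the
first-stage dimension. Several methods also merge groups, typically in a way
that preserves the current bound \cite{roland,song,yarkony}. Our results show
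that the ability to merge is worth an exponential factor in the size of the
master.

Our upper bounds use ideas from two other areas. The analysis relies on an
exponential potential, as in Lagrangian approximation algorithms \cite{pst}.
Grouping by a running count comes from boosting, where branching programs
\cite{long,mansour} replace the exponentially larger decision trees of
\cite{kearns}. Our method is closest to the martingale boosting of Long and
Servedio \cite{long}.

Among lower bounds, the closest is that of Klein and Young \cite{klein}, who
show that Dantzig--Wolfe-type methods for packing and covering with $m$
constraints need $\Omega(\eps^{-2}\log m)$ iterations. Our iteration bound is
an analog for NACs and masters with many rows. Partition sizes exponential in
$\eps^{-2}$ are known from the weak regularity lemma \cite{conlon}. There,
however, no small partition exists. Here one always exists, and the obstacle
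is that early splits cannot be undone. We prove this with a resisting oracle
\cite{ny}, whose accounting borrows the ``smaller half'' argument of Hopcroft
\cite{hopcroft}.

\paragraph{Contributions.}
Below, $\eps$ is measured relative to the range of the scenario costs, up to a
factor that depends only on $X$.
\begin{enumerate}[label=(\roman*)]
\item We give a regrouping method for general Dantzig--Wolfe reformulations
(Theorem~\ref{thm:general}). For SMIPs it uses $O(\eps^{-1}\log(n/\eps))$ groups
and $O(\eps^{-2}\log(n/\eps))$ masters, whatever the number of scenarios
(Theorem~\ref{thm:smip}). It also leads to exact recovery of $\znac$ when the
relaxation has a sharp binary optimum (Theorem~\ref{thm:exact}).
\item For $\eps\ge n^{-1/10}$, both orders are optimal. The number of groups
cannot be improved even with full knowledge of the instance
(Theorem~\ref{thm:rows}). The number of masters cannot be improved by a
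deterministic method even with arbitrary aggregation weights
(Theorem~\ref{thm:iterations}).
\item Our main result is that, in this range, every deterministic refinement
rule driven by master solutions needs $n^{\Omega(1/\eps^2)}$ groups. It is the
extreme case of a tight trade-off between the number of groups and the number
of merging steps (Theorem~\ref{thm:main} and Corollary~\ref{cor:phases}). The
sign rule of \cite{klm} matches it, up to the constant in the exponent, for
binary first-stage variables (Theorem~\ref{thm:sign}). With two continuous
variables, that rule can leave a constant gap until it has more than $K$ groups
(Example~\ref{ex:continuous}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:general} develops regrouping for general linking constraints.
Section~\ref{sec:smip} applies it to SMIPs and analyzes the sign rule.
Section~\ref{sec:lower} proves the lower bounds.

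\section{Regrouping for Dantzig--Wolfe Decomposition}
\label{sec:general}

We recall the aggregated master problem in Section~\ref{sec:review} and present
the regrouping method in Section~\ref{sec:regroup}.

\subsection{Aggregated Master Problem Review}
\label{sec:review}

Let $\mathcal X$ be a bounded mixed-integer linear set, and consider a feasible
Dantzig--Wolfe relaxation with $m$ linking rows,
\[
\zcg=\min\{c^\top x:\ Ax=b,\ x\in\conv(\mathcal X)\}.
\]
We write $g(x)=b-Ax$ for the residual, and scale the rows so that
$\|g(x)\|_\infty\le1$ on $\mathcal X$. By linear programming duality, there is a
multiplier vector $\pi^*$ with
\begin{equation}
\label{eq:duality}
\zcg\le c^\top x+(\pi^*)^\top g(x)\qquad\forall\,x\in\conv(\mathcal X).
\end{equation}

Each row $j$ has a fixed \emph{mass} $\omega_j>0$, with $\sum_j\omega_j=1$.
Equal masses give the unit-weight aggregation of \cite{klm}; unequal masses will
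only serve to represent scenario probabilities. A partition $\G$ of $[m]$
defines the \emph{aggregated master}
\begin{equation}
\label{eq:master}
z(\G)=\min\Bigl\{c^\top x:\ \sum_{j\in G}\omega_jg_j(x)=0\ \ \forall\,G\in\G,
\quad x\in\conv(\mathcal X)\Bigr\}.
\end{equation}
It has $|\G|$ linking rows, is solved by column generation, and satisfies
$z(\G)\le\zcg$. We call $\zcg-z(\G)$ its \emph{gap}.

\subsection{Regrouping}
\label{sec:regroup}

Partition refinement separates two rows for good once their residuals have
differed in sign. Algorithm~\ref{alg:regroup} instead keeps a \emph{counter}
$S_j$, the sum of the past residuals of row $j$, and groups rows whose counters
have the same integer part. Rows with different histories can thus meet again.
A row is \emph{retired} when its counter leaves $(-B,B)$, so each master has at
most $2B+1$ linking rows.

\begin{algorithm}[H]
\caption{Aggregated Column Generation with Regrouping}
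\label{alg:regroup}
\begin{algorithmic}[1]
\State \textbf{Input:} Positive integers $B\le T$.
\State \textbf{Initialize:} $S_j\gets0$ for all $j\in[m]$; all rows are active.
\For{$t=1$ to $T$}
\State Form $\G^t$ by grouping the active rows by $\lfloor S_j\rfloor$, with one
more group for retired rows.
\State Solve \eqref{eq:master} for $\G^t$; let $x^t$ be optimal and
$z_t=z(\G^t)$.
\State For each active $j$, set $S_j\gets S_j+g_j(x^t)$, and retire $j$ if
$|S_j|\ge B$.
\EndFor
\State \textbf{Output:} The bound $\max_tz_t$ and the average
$\hat x=\frac1T\sum_tx^t$.
\end{algorithmic}
\end{algorithm}

The master forces the residuals to cancel among rows with nearly equal
counters. The counter of a random row therefore behaves like a martingale.

\begin{lemma}
\label{lem:tail}
The rows retired by Algorithm~\ref{alg:regroup} have total mass at most
$2\exp(-B^2/(8T))$. This remains true if each $\G^t$ is replaced by a finer
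partition.
\end{lemma}

\begin{proof}
Fix $\tau\in[-1,1]$ and let $\Phi=\sum_j\omega_je^{\tau S_j}$, which is initially
$1$. Consider one iteration, write $g_j=g_j(x^t)$, and let $G$ be the set of
active rows with $\lfloor S_j\rfloor=a$. Since $G$ is a union of groups,
$\sum_{j\in G}\omega_jg_j=0$. For $j\in G$ we have
$|e^{\tau S_j}-e^{\tau(a+1/2)}|\le|\tau|e^{\tau S_j}$, so
\[
\sum_{j\in G}\omega_je^{\tau S_j}\tau g_j
=\sum_{j\in G}\omega_j\bigl(e^{\tau S_j}-e^{\tau(a+1/2)}\bigr)\tau g_j
\le\tau^2\sum_{j\in G}\omega_je^{\tau S_j}.
\]
Because $e^{\tau g_j}\le1+\tau g_j+\tau^2$ and retired counters do not change,
the iteration multiplies $\Phi$ by at most $1+2\tau^2$. At termination,
$\Phi\le e^{2\tau^2T}$. Markov's inequality with $\tau=\pm B/(4T)$ bounds the
mass of each of the sets $\{S_j\ge B\}$ and $\{S_j\le-B\}$ by
$\exp(-B^2/(8T))$.
\end{proof}

For $\eps\in(0,1)$ we will always take $T=\lceil B/\eps\rceil\le2B/\eps$. The
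retired mass is then at most $2e^{-B\eps/16}$, and every row that remains active
satisfies $|g_j(\hat x)|=|S_j|/T\le\eps$.

\begin{theorem}
\label{thm:general}
Let the masses be equal, $B=\lceil16\eps^{-1}\ln(4m)\rceil$ and
$T=\lceil B/\eps\rceil$. Then Algorithm~\ref{alg:regroup} returns $\hat x$ with
$\|g(\hat x)\|_\infty\le\eps$, and $\max_tz_t\ge\zcg-\eps\|\pi^*\|_1$.
\end{theorem}

\begin{proof}
The retired mass is at most $1/(2m)$, so no row retires. The second claim
follows from \eqref{eq:duality} at $\hat x$ and $c^\top\hat x\le\max_tz_t$.
\end{proof}

\section{Application to Two-Stage Stochastic Mixed-Integer Programs}
\label{sec:smip}

We now take the NACs as the linking rows. Their structure lets us remove the
dependence on both $m$ and $\pi^*$ from Theorem~\ref{thm:general}.

We assume that the scenario feasible sets are bounded, and scale the variables
so that $X\subseteq[0,1]^n$. We also assume relatively complete recourse, and
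let $R$ satisfy $|f_k(x)-f_k(x')|\le R$ for all $k$ and $x,x'\in X$. Let $\cf_k$
be the convex envelope of $f_k$ on $\conv(X)$. Its values also differ by at most
$R$, and
\[
\znac=\min_{x\in\conv(X)}F(x),\qquad F=\sum_kp_k\cf_k.
\]
Giving the NAC $(k,i)$ mass $p_k/n$, the master \eqref{eq:master} becomes
\begin{equation}
\label{eq:nacmaster}
\min\Bigl\{\sum_kp_k\cf_k(x_k):\
\sum_{(k,i)\in G}p_k(\bar x_i-x_{k,i})=0\ \ \forall\,G\in\G,\quad
x_k\in\conv(X),\ \bar x\in[0,1]^n\Bigr\}.
\end{equation}
In its \emph{column form}, each $x_k$ is written as a convex combination of
points $v\in X$ with costs $f_k(v)$. The linear first-stage constraints may also
be imposed on $\bar x$, as in \cite{klm}, without affecting
Theorems~\ref{thm:smip} and~\ref{thm:sign}.

Finally, fix $x^\circ\in\conv(X)$ and $\kappa\ge1$ such that $\conv(X)$ contains
every point of its affine hull within $\ell_\infty$-distance $1/\kappa$ of
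$x^\circ$. For example, $\kappa=2$ for $X=\{0,1\}^n$, and $\kappa=M$ when $X$
consists of all assignments of jobs to $M$ machines.

\subsection{A Guarantee Independent of the Number of Scenarios}
\label{sec:free}

The next lemma converts approximate agreement of most scenarios into a bound on
the gap.

\begin{lemma}
\label{lem:repair}
Let $(\hat x_1,\dots,\hat x_K,\hat x_0)$ be the average of optimal solutions of
masters with values $z_1,\dots,z_T$, where $\hat x_0$ is the averaged consensus
variable. Suppose the scenarios with $\|\hat x_k-\hat x_0\|_\infty>\eps$ have
total probability at most $\eps<1$. Then one can form $y\in\conv(X)$ with
\begin{equation}
\label{eq:guarantee}
\max_tz_t\le\znac\le F(y)\le\max_tz_t+(2\kappa+1)R\eps.
\end{equation}
\end{lemma}

\begin{proof}
Call $k$ good if $\|\hat x_k-\hat x_0\|_\infty\le\eps$. Fix a good scenario
$\ell$, and set $\theta=\min\{1,2\kappa\eps\}$ and
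$y=(1-\theta)\hat x_\ell+\theta x^\circ$. For each good $k$,
\[
y=(1-\theta)\hat x_k+\theta u_k,\qquad
u_k=x^\circ+\tfrac{1-\theta}{\theta}(\hat x_\ell-\hat x_k).
\]
The point $u_k$ lies in the affine hull of $X$ and within $1/\kappa$ of
$x^\circ$, so $u_k\in\conv(X)$. Convexity gives
$\cf_k(y)\le\cf_k(\hat x_k)+\theta R$. For the other scenarios,
$\cf_k(y)\le\cf_k(\hat x_k)+R$. Taking expectations and using
$\sum_kp_k\cf_k(\hat x_k)\le\frac1T\sum_tz_t$ proves the claim.
\end{proof}

\begin{theorem}[Scenario-Independent Guarantee]
\label{thm:smip}
Let $\eps\in(0,1)$, $B=\lceil16\eps^{-1}\ln(2n/\eps)\rceil$ and
$T=\lceil B/\eps\rceil$. For any number of scenarios,
Algorithm~\ref{alg:regroup} attains \eqref{eq:guarantee}. It solves
$O(\eps^{-2}\log(2n/\eps))$ masters, each with $O(\eps^{-1}\log(2n/\eps))$
linking rows.
\end{theorem}

\begin{proof}
The retired mass is at most $2e^{-B\eps/16}\le\eps/n$. A scenario $k$ with a
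retired row contributes at least $p_k/n$ to it, so such scenarios have total
probability at most $\eps$. All other scenarios are good, and
Lemma~\ref{lem:repair} applies.
\end{proof}

Merging need not take place at every iteration. Define a \emph{phase} to be a
maximal run of iterations in which each partition after the first refines its
predecessor. Partition refinement has a single phase.

\begin{corollary}
\label{cor:phases}
With $B$ and $T$ as in Theorem~\ref{thm:smip} and any integer $L\ge1$, the
guarantee \eqref{eq:guarantee} can be attained with at most $\lceil T/L\rceil$
phases and at most $(2B+1)4^{L-1}$ groups.
\end{corollary}

\begin{proof}
Use $\G^t$ in iterations $1,L+1,2L+1,\dots$. In the other iterations, use the
common refinement of $\G^t$ and the preceding partition. A counter moves by at
most $1$, so a group splits into at most three active parts and one retired
part. Lemma~\ref{lem:tail} still applies.
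\end{proof}

\subsection{Exact Recovery}
\label{sec:exact}

Partition refinement stops when the master solution satisfies every NAC. With
few rows this is possible only in special cases. Suppose the master has $r$
linking rows and fix $\bar x$. The column weights then satisfy $K+r$ equations,
and each scenario uses at least one column. Hence
\begin{equation}
\label{eq:basic}
\text{in a basic solution, at most $r$ scenarios use more than one column.}
\end{equation}
If $X\subseteq\{0,1\}^n$ and $F$ has no binary minimizer, a basic optimal
solution can therefore satisfy all NACs only if $r\ge K$. If instead $F$ has a
unique minimizer and it is binary, then, as $F$ is polyhedral, the hypothesis
of the next theorem holds for some $\gamma>0$.

\begin{theorem}[Exact Recovery]
\label{thm:exact}
Let $X\subseteq\{0,1\}^n$. Suppose that
$F(x)\ge F(x^*)+\gamma\|x-x^*\|_1$ on $\conv(X)$ for some $x^*\in X$ and a known
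$\gamma\in(0,R]$, and let $\alpha=\kappa R^2/\gamma^2$. Two runs of
Algorithm~\ref{alg:regroup} with $\eps=\Theta(1/\alpha)$ and one evaluation of
each $f_k$ yield a master with $O(n\alpha\log(2n\alpha))$ linking rows whose only
optimal solution is $x_1=\dots=x_K=\bar x=x^*$. Its value is $\znac$.
\end{theorem}

\begin{proof}
Let $\zeta=\gamma^2/(32R)$ and $\eps=\zeta/(2R(2\kappa+1))$. The first run gives
$y$ with $F(y)\le F(x^*)+\zeta$. Then $\|y-x^*\|_1<1/2$, so rounding $y$
identifies $x^*$. Evaluate each $f_k(x^*)$, and subtract constants so that these
values are $0$. The function $d(x)=\|x-x^*\|_1$ is affine on $[0,1]^n$, and
$\gamma d\le R$ on $X$.

The second run uses the costs $f_k-\gamma d$. Their range is at most $2R$, and
their nonanticipativity bound is $0$. We obtain a partition $\G$ with value at
least $-\zeta$. Its optimal multipliers give numbers $\pi_{k,i}$, constant on
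each group, for which $\delta_0+\sum_kp_k\delta_k\le\zeta$. Here
$\bar\pi=\sum_kp_k\pi_k$ and
\[
\delta_k=-\min_{x\in X}\{f_k(x)-\gamma d(x)-\pi_k^\top(x-x^*)\}\ge0,\qquad
\delta_0=-\min_{x\in[0,1]^n}\bar\pi^\top(x-x^*)\ge0.
\]
The values $\delta_k$ are available from the last pricing step of that master.
Since $d\ge1$ at every binary point other than $x^*$, the following inequalities
hold on $X$, and hence on $\conv(X)$:
\begin{equation}
\label{eq:three}
\cf_k(x)\ge\pi_k^\top(x-x^*)+(\gamma-\delta_k)d(x),\quad
|\cf_k(x)|\le Rd(x),\quad
\bar\pi^\top(x-x^*)\ge-\delta_0d(x).
\end{equation}

Let $J=\{k:\delta_k>\gamma/4\}$. Its probability $p$ is at most
$4\zeta/\gamma=\gamma/(8R)$. Split each group of $\G$ by variable and by
membership in $J$, and consider any feasible solution of the new master, with
the original costs. The weighted averages of the $x_k$ over $J$ and over its
complement both equal $\bar x$, so $\bar x\in\conv(X)$. Also
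$\sum_{k\notin J}p_k\pi_k^\top(x_k-\bar x)=0$. By \eqref{eq:three},
\[
\sum_kp_k\cf_k(x_k)\ge\sum_{k\notin J}p_k\pi_k^\top(\bar x-x^*)
+\bigl(\tfrac34\gamma(1-p)-Rp\bigr)d(\bar x).
\]
Inequalities \eqref{eq:three} also give
$\pi_k^\top(\bar x-x^*)\le(R+\delta_k)d(\bar x)$, and therefore
\[
\sum_{k\notin J}p_k\pi_k^\top(\bar x-x^*)
=\bar\pi^\top(\bar x-x^*)-\sum_{k\in J}p_k\pi_k^\top(\bar x-x^*)
\ge-(\zeta+Rp)d(\bar x).
\]
As $p\le1/8$, $Rp\le\gamma/8$ and $\zeta\le\gamma/32$, the objective is at least
$\frac38\gamma d(\bar x)$. The value $0$ is attained at $x^*$, so every optimal
solution has $\bar x=x^*$. A vertex of the cube can be the average of the $x_k$
only if all of them equal it.
\end{proof}

\subsection{Splitting by the Sign of the Residual}
\label{sec:sign}

The \emph{sign rule} of \cite{klm} starts with one group per first-stage
variable, and splits a group according to whether $x_{k,i}<\bar x_i$ or
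$x_{k,i}\ge\bar x_i$. We consider the version that splits all violated groups in
every iteration. For binary variables the sign almost always determines the
residual, which gives the following guarantee.

\begin{theorem}
\label{thm:sign}
Let $X\subseteq\{0,1\}^n$, let the scenarios be equally likely, and let the
master solutions be basic. For every $\eps\in(0,1)$, the sign rule reaches a gap
of at most $(2\kappa+1)R\eps$ with $(2n/\eps)^{O(1/\eps^2)}$ groups.
\end{theorem}

\begin{proof}
Let $T=\lceil8\eps^{-2}\ln(4n/\eps)\rceil$ and $\beta=n2^T/K$. If
$\beta>\eps/(2n)$, the total number $nK$ of NACs is within the claimed bound, and
finite termination suffices. Assume $\beta\le\eps/(2n)$. Master $t$ has at most
$n2^{t-1}$ groups, so we may also assume that the method runs for $T$
iterations.

Fix $i$, draw $k$ uniformly, and let $\mathcal F_t$ be generated by the group of
$(k,i)$ in iteration $t$. The residual $g^t=\bar x^t_i-x^t_{k,i}$ satisfies
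$\mathbb E[g^t\mid\mathcal F_t]=0$. Let $\tilde g^t=\bar x^t_i-1$ if
$x^t_{k,i}\ge\bar x^t_i>0$, and $\tilde g^t=\bar x^t_i$ otherwise. This variable
is $\mathcal F_{t+1}$-measurable. It equals $g^t$ whenever $x^t_{k,i}$ is
binary, because $\bar x^t_i=0$ forces $x^t_{k,i}=0$. By \eqref{eq:basic},
$\mathbb E\sum_{t\le T}|g^t-\tilde g^t|\le\beta$.

The sum $Z=\sum_{t\le T}(\tilde g^t-\mathbb E[\tilde g^t\mid\mathcal F_t])$ has
martingale increments in $[-1,1]$, and $\mathbb E|\sum_tg^t-Z|\le2\beta$. The
inequalities of Azuma and Markov give
\[
\mathbb P\Bigl(\Bigl|\sum_{t\le T}g^t\Bigr|>\eps T\Bigr)
\le2e^{-\eps^2T/8}+\frac{4\beta}{\eps T}\le\frac\eps n.
\]
A union bound over $i$ and Lemma~\ref{lem:repair} complete the proof.
\end{proof}

It was suggested in \cite{klm} that continuous variables may explain the larger
masters on one of the test problems. In the worst case the effect is unbounded.

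\begin{example}[Failure of the sign rule for continuous variables]
\label{ex:continuous}
Let $X=[0,1]^2$. In the coordinates $a=x_1+x_2-1$ and $b=x_1-x_2$, this is the
set $|a|+|b|\le1$. Let $U\subset(-1,1)$ consist of $2^s$ equally spaced points
with mean $0$. There are $K=2^{s+1}$ equally likely scenarios
$(\sigma,u)\in\{\pm1\}\times U$, with convex costs
\[
f_{\sigma,u}=|a-\sigma/4|+ub.
\]
Here $R=\kappa=2$ and $\znac=1/4$.

Suppose both variables have the groups $\{\pm1\}\times I$, where the sets $I$
divide $U$ into intervals of equal even size. Let $u_I$ be the mean of $I$. The
variable $b$ has the same mean on every group, and the $u_I$ average to $0$. On
the feasible set, the objective is thus the average of
$|a-\sigma/4|+(u-u_I)b$. Since $0<|u-u_I|<1$, each term is uniquely minimized by
$a=\sigma/4$ and $b=-\frac34\operatorname{sign}(u-u_I)$. These points are
feasible with $\bar x=(\frac12,\frac12)$, so they form the unique optimal
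solution, and its value is negative.

The signs of both residuals depend only on $b$. The sign rule therefore halves
every $I$ and never separates the two values of $\sigma$. When the intervals are
singletons, the master has $K$ linking rows and value $0$. The gap is at least
$1/4$ up to that point.
\end{example}

\section{Lower Bounds}
\label{sec:lower}

Section~\ref{sec:instances} describes the hard instances.
Sections~\ref{sec:rows} and~\ref{sec:iterations} show that
Theorem~\ref{thm:smip} is tight, and Section~\ref{sec:refinement} shows that
merging is indispensable.

Throughout this section, $n^{-1/10}\le\eps\le\eps_0$ for a sufficiently small
absolute constant $\eps_0$. In particular, $n$ is large. The letter $c$ denotes
positive absolute constants.

\subsection{Hard Instances}
\label{sec:instances}

A \emph{standard instance} has $X=\{0,1\}^n$, equally likely scenarios, and
costs $f_k$ with values in $[0,1]$. Thus $R=1$ and $\kappa=2$, and the results
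of Section~\ref{sec:smip} give a gap of at most $5\eps$. From now on we use the
coordinates $2x-\mathbf 1$, so that $X=\{\pm1\}^n$ and $\bar x\in[-1,1]^n$. This
does not change the aggregated constraints.

A \emph{list instance} is a standard instance with $3K_0$ scenarios, each having
a list $V_k\subseteq X$ outside which $f_k=1$. Such a cost is the value of a
recourse problem with one binary variable per listed point. There are $K_0$
\emph{anchor} scenarios that list $\pm(1,1,\dots,1)$ and $K_0$ that list
$\pm(-1,1,\dots,1)$, all at cost $0$. Every anchor can thus take $x_k=0$ at no
cost. The other $K_0$ scenarios are \emph{ordinary}.

\begin{lemma}
\label{lem:gap}
Let $\gamma\in(0,1]$. If at least half of the ordinary scenarios satisfy
$\|x\|_\infty\ge\gamma$ for all $x\in\conv(V_k)$, then $\znac\ge\gamma/12$.
\end{lemma}

\begin{proof}
For $i\ne1$, the functions $\pm(x_1-x_i)/2$ are affine minorants of the cost of
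an anchor of the first kind, and $\pm(x_1+x_i)/2$ are minorants for the second
kind. The two convex envelopes therefore sum to at least $\|x\|_\infty$.

For an ordinary scenario as in the statement, separation gives $s$ with
$\|s\|_1=1$ and $s^\top v\ge\gamma$ on $V_k$. Then $(\gamma-s^\top x)/2$ is a
minorant of $f_k$. All costs are nonnegative, so
\[
3F(x)\ge\|x\|_\infty+\tfrac14\max\{0,\gamma-\|x\|_\infty\}\ge\gamma/4.\qedhere
\]
\end{proof}

\subsection{Number of Groups}
\label{sec:rows}

The first bound holds however the partition is chosen.

\begin{theorem}
\label{thm:rows}
There is a standard instance on which every partition with gap at most $\eps$
has at least $c\,\eps^{-1}\ln n$ groups.
\end{theorem}

\begin{proof}
Let $H=\sum_{i\le n}1/i\le2\ln n$. Take two scenarios with costs
$\frac12\pm\sum_ix_i/(2iH)$, so that $\znac=1/2$. Consider a partition with at
most $r=\lfloor10^{-4}\eps^{-1}\ln n\rfloor$ groups, and note that
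$\ln n\le r\le\sqrt n$.

Set $\bar x=0$. In each group, order the variables by their objective
coefficients $\pm1/(4iH)$. Assign $1$ to the lower half, $-1$ to the upper half,
and $0$ to the middle variable if there is one. This solution is feasible. Its
value is $1/2$ minus the total distance of the coefficients from their group
medians. Hence, for some set $M$ of at most $r$ real numbers, the gap is at
least
\[
\frac1{4H}\sum_{i=1}^n\operatorname{dist}(1/i,M).
\]

Let $h=n^{1/(4r)}-1\in[\ln n/(4r),1]$. Divide $[\sqrt n,n)$ into $2r$ intervals
of the form $[u,(1+h)u)$; each has $hu\ge6$. At least $r$ of them contain no
reciprocal of an element of $M$. The middle third of such an interval contains
at least $hu/6$ integers $i$, each with
$\operatorname{dist}(1/i,M)\ge(hu/3)/(2u)^2$. The gap is therefore at least
\[
\frac1{8\ln n}\cdot\frac{rh^2}{72}\ge\frac{\ln n}{9216\,r}>\eps.\qedhere
\]
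\end{proof}

\subsection{Number of Master Problems}
\label{sec:iterations}

The next bound allows the linking rows to be arbitrary linear combinations of
the NACs. It thus also covers the weight updates of \cite{klm}, with any step
sizes.

\begin{theorem}
\label{thm:iterations}
Fix $r\ge1$. Consider a deterministic method that chooses at most $r$ linear
combinations of the NACs for each master, based on $n$, $K$, and the primal and
dual solutions returned for earlier masters. There are a standard instance and
a choice of optimal solutions for which the first $c\,\eps^{-2}\ln n$ masters
all have gap greater than $\eps$.
\end{theorem}

\begin{proof}
Let $\gamma=13\eps$, $a=\lfloor1/(3\gamma^2)\rfloor$,
$b=\lfloor\frac12\log_2n\rfloor$ and $T=ab$. We first construct
$v^1,\dots,v^T\in X$ with
\begin{equation}
\label{eq:embed}
\Bigl\|\sum_t\alpha_tv^t\Bigr\|_\infty\ge\gamma\|\alpha\|_1
\qquad\forall\,\alpha\in\mathbb R^T.
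\end{equation}
There is a multiset $\mathcal H\subseteq\{\pm1\}^a$ of size $O(a^2)$ such that
a uniformly random member has four-wise independent, unbiased coordinates
\cite{abi}. For $w\in\mathbb R^a$ and $h$ uniform in $\mathcal H$, we have
$\mathbb E(h^\top w)^2=\|w\|_2^2$ and $\mathbb E(h^\top w)^4\le3\|w\|_2^4$.
H\"older's inequality gives
$\mathbb E|h^\top w|\ge\|w\|_2/\sqrt3\ge\gamma\|w\|_1$.

As $|\mathcal H|2^b\le n$, we can label the coordinates by pairs
$(h,y)\in\mathcal H\times\{\pm1\}^b$ so that every pair occurs. Identify $t$
with $(\ell,j)\in[a]\times[b]$, and set $v^{(\ell,j)}_{(h,y)}=h_\ell y_j$. The
left side of \eqref{eq:embed} is then $\max_h\sum_j|h^\top\alpha_{\cdot j}|$.
Replacing the maximum by the average proves \eqref{eq:embed}.

We now build a list instance with $K_0=2rT$ in which all listed points cost $0$.
In iteration $t$, set $\bar x$ and the anchors to $0$, and set $x_k=\theta_kv^t$
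for ordinary $k$. The vectors $\theta\in[-1,1]^{K_0}$ that satisfy the linking
rows form a polytope containing $0$. Choose a vertex; it has at most $r$
entries other than $\pm1$. Add $\theta_kv^t$ to $V_k$ if $|\theta_k|=1$, and add
both $\pm v^t$ otherwise. Return this solution with zero multipliers. Both are
optimal, with value $0$, whatever is listed later.

After $T$ iterations, at least half of the ordinary scenarios have always had
$|\theta_k|=1$. By \eqref{eq:embed} they satisfy the hypothesis of
Lemma~\ref{lem:gap}, so $\znac\ge\gamma/12>\eps$.
\end{proof}

\subsection{Partition Refinement}
\label{sec:refinement}

A \emph{partition rule} is a deterministic procedure that knows $n$ and $K$ and
chooses a sequence of partitions of the NACs. After each master it is told the
set of \emph{all} optimal solutions in column form, the costs of the columns
they use, and the optimal multiplier vector of least Euclidean norm. It may use
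unlimited computation and any number of iterations, and its groups may mix
variables. This includes the sign rule with any of the group selection criteria
in \cite{klm}, provided the solution used depends only on the optimal set.

\begin{theorem}[Cost of Refinement]
\label{thm:main}
Let $q\ge1$ and $N\ge n$ be integers with $q\ln N\le c\,\eps^{-2}\ln n$. For
every partition rule there is a standard instance on which the gap stays
greater than $\eps$ for as long as the rule has used at most $q$ phases and at
most $N$ groups per master. In particular, a rule that only refines needs
$n^{\Omega(1/\eps^2)}$ groups.
\end{theorem}

Corollary~\ref{cor:phases}, with accuracy $\eps/5$ and
$L=\lfloor\frac14\log_2N\rfloor+1$, shows conversely that gap $\eps$ is
attainable when $q\ln N\ge C\eps^{-2}\ln n$ for a large constant $C$.

The difficulty in the proof is that a rule can make exponentially many small
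splits. We cannot answer each with a fresh direction, as we did in
Theorem~\ref{thm:iterations}. Instead, we repair the solution locally, four rows
at a time, and charge each repair to a row whose group has shrunk. Alongside the
solution we maintain, for each scenario, a vector that separates its list from
the origin.

\begin{proof}
Set
\[
\eta=200\eps\le\tfrac1{10},\qquad
T=\Bigl\lfloor\frac{\ln n}{160\eta^2}\Bigr\rfloor,\qquad
K_0=N^5,\qquad L=\lfloor7\log_2N\rfloor+1.
\]
For small $c$ the hypothesis gives $qL\le T$. Also $T\le n^{1/5}\ln n$, and the
number of rows is $3nK_0\le N^7$. We simulate the rule until it stops or
exceeds $q$ phases or $N$ groups. Repeating a partition reveals nothing new, so
we may assume that refinements are strict. There are then at most $qN\le N^2$
iterations.

\medskip\noindent\emph{Levels.}
In phase $\varphi$, a row $j$ in group $G$ has \emph{level}
\[
h_j=(q-\varphi)L+\lfloor\log_2|G|\rfloor\in\{0,\dots,T-1\}.
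\]
Levels never increase, and all of them drop when a new phase begins. A group
of size less than $2^{a+1}$ has at most one part of size at least $2^a$.
Consequently,
\begin{equation}
\label{eq:level}
\text{two rows of one group stay together as long as neither level drops.}
\end{equation}

\medskip\noindent\emph{The construction.}
Every row $j=(k,i)$ of an ordinary scenario has a \emph{value}
$x_j\in\{0,\pm1\}$ and a \emph{weight} $s_j>0$, initially $0$ and $1$. We write
$x_k$ and $s_k$ for the corresponding vectors of scenario $k$. A row is
\emph{free} if its value is $0$, and \emph{eligible} if $s_j\ge1/4$. The
\emph{type} of an eligible row is the pair
$(h_j,\lfloor2\eta^{-1}\ln s_j\rfloor)$. Rows that are not free are organized
in sets of four, called \emph{quads}.

Given the partition of iteration $t$, we perform three steps. All choices other
than the coin tosses are made in a fixed deterministic way.
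\begin{enumerate}[label=(\alph*)]
\item Dissolve each quad that contains a row whose level has dropped. Its rows
become free and keep their weights.
\item While possible, choose four free eligible rows of one type: $j_1,j_2$ from
one scenario and $j_1',j_2'$ from another, such that $j_1,j_1'$ share a group
and $j_2,j_2'$ share a group. They form a new quad. Toss a fair coin
$\sigma\in\{\pm1\}$ and set
\[
x_{j_1}=x_{j_2'}=\sigma,\qquad x_{j_2}=x_{j_1'}=-\sigma.
\]
Let $\Delta$ be $\eta$ times the least of the four weights, and add
$\Delta x_j$ to the weight of each row $j$ of the quad.
\item For each ordinary $k$, choose $u_k\in\{0,\pm1\}^n$ that is nonzero exactly
on the free rows and has $|s_k^\top u_k|\le\|s_k\|_\infty$; greedy signs achieve
this. Add the two points $x_k\pm u_k\in X$ to $V_k$.
\end{enumerate}
A point first listed in iteration $t$ receives cost
$\beta_t=\eps D^{t-N^2-1}$, where $D\ge2$ is specified below. We answer the rule
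with the information from the \emph{truncated} master, whose only columns are
the points listed so far.

By \eqref{eq:level}, every quad consists of two pairs of rows, each pair lying
in one group and having opposite values. The values therefore sum to zero on
every group. With $\bar x$ and the anchors at $0$, they form a feasible solution
of the truncated master. Its cost is at most $\beta_t\le\eps/2$.

\medskip\noindent\emph{The answers are valid for the final instance.}
In the final instance, every point not listed by iteration $t$ costs at least
$D\beta_t$. There are finitely many partitions and column sets. Hence there are
$\lambda_0,C_0>0$, depending only on $n$ and $K$, with two properties. Every
positive column weight at a vertex of any master is at least $\lambda_0$. Every
feasible truncated master with costs in $[0,\beta_t]$ has optimal multipliers of
norm at most $C_0\beta_t$, obtained from an optimal basis.

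Take $D>K/\lambda_0$. A vertex that uses a point not yet listed then costs more
than $\beta_t$, so the full and truncated masters have the same optimal
solutions. Every optimal multiplier vector of the full master is thus optimal
for the truncated one. If $D$ is also large enough in terms of $C_0$, $n$ and
$K$, the omitted columns have positive reduced cost at the least-norm
multipliers of the truncated master. These are then the least-norm multipliers
of the full master as well.

By induction, the rule run on the final instance chooses exactly the simulated
partitions, and all their masters have value at most $\eps/2$. It remains to
find an outcome of the coin tosses for which $\znac>3\eps/2$.

\medskip\noindent\emph{Effect of forming a quad.}
Step (b) keeps the weights positive and preserves $\|s_k\|_1=n$. The number of
types is therefore at most $T(2\eta^{-1}\ln(4n)+2)\le n^{1/3}$.

Weights of one type differ by a factor of at most $e^{\eta/2}\le1+0.6\eta$. The
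four weights of a new quad thus differ by at most $0.6\Delta$ before the
update. Let $j,j'$ be its two rows in either scenario, with weights $b_j,b_{j'}$
before the update and $s_j,s_{j'}$ after it. Then
\begin{align}
s_jx_j+s_{j'}x_{j'}&=2\Delta+x_j(b_j-b_{j'})\ge1.4\Delta
\ge\tfrac\eta2(s_j+s_{j'}),\label{eq:margin}\\
s_j^2+s_{j'}^2-b_j^2-b_{j'}^2&=2\Delta^2+2\Delta x_j(b_j-b_{j'})
\in[0.8\Delta^2,\,3.2\Delta^2].\label{eq:square}
\end{align}
By \eqref{eq:square}, $\|s_k\|_2$ never decreases, and the update multiplies the
sum of the four squared weights by at most $1+2\eta^2$. The new weights lie
between $0.9$ and $1.16$ times the least old weight. Each new squared weight is
therefore at least $1/8$ of their sum. The values and weights of these rows
stay fixed until the quad is dissolved.

\medskip\noindent\emph{The weights stay spread out.}
Let $b_j=s_j$ for a free row. For a row in a quad, let $b_j$ be its weight just
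before that quad was formed. With $\rho=(1-16\eta^2)^{-1}\le e^{20\eta^2}$,
define
\[
\Psi=\sum_jb_j^2\rho^{h_j},
\]
where the sum is over the rows of ordinary scenarios.

We claim that $\Psi$ never increases. Forming a quad leaves it unchanged, and a
drop in the level of a free row lowers it. When a quad is dissolved, its rows
previously had a common level $h$, and at least one level has dropped. With
sums and the minimum taken over the quad, its new contribution is at most
\[
\rho^h\Bigl(\sum s_j^2-16\eta^2\min s_j^2\Bigr)
\le\rho^h(1-2\eta^2)\sum s_j^2\le\rho^h\sum b_j^2.
\]
The right side is its old contribution, which proves the claim.

Initially $\Psi\le nK_0\rho^T\le K_0n^{9/8}$. The final weight vectors $s_k^*$
thus satisfy $\sum_k\|s_k^*\|_2^2\le2K_0n^{9/8}$. At most $K_0/4$ scenarios have
$\|s_k^*\|_2^2>n^{5/4}$.

\medskip\noindent\emph{Most scenarios have a margin in every iteration.}
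When step (b) ends, for each type and pair of groups, at most one scenario has
two free eligible rows of that type in those groups. Otherwise another quad
could be formed. Over all iterations, at most
$n^{1/3}\cdot N^2\cdot N^2\le K_0/4$ scenarios ever end step (b) with two free
eligible rows of one type. Call an ordinary scenario \emph{regular} if this
never happens to it and $\|s_k^*\|_2^2\le n^{5/4}$. For every outcome of the
tosses, at least half of the ordinary scenarios are regular.

A regular scenario always has $\|s_k\|_\infty\le n^{5/8}$. After step (b), its
ineligible rows have total weight at most $n/4$, and its free eligible rows
have total weight at most $n^{1/3}n^{5/8}\le n/4$. At least half of its weight is
therefore in quads, and \eqref{eq:margin} gives $s_k^\top x_k\ge\eta n/4$. Let
$s_k^t$ be its weight vector at the end of iteration $t$. Each point $v$ listed
in that iteration satisfies
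\begin{equation}
\label{eq:current}
(s_k^t)^\top v\ge\eta n/4-n^{5/8}\ge\eta n/5.
\end{equation}

\medskip\noindent\emph{The margins survive later updates.}
Fix an ordinary scenario $k$, an iteration $t$, and one of the two points $v$ of
step (c). We can write $(s_k^*-s_k^t)^\top v=\sum_\ell a_\ell\sigma_\ell$, where
the $\sigma_\ell$ are the later coin tosses and each $a_\ell$ is determined
before toss $\ell$. (If iteration $t$ does not occur, the sum is empty.) We have
$|a_\ell|\le2\Delta$ if the corresponding quad involves $k$, and $a_\ell=0$
otherwise. By \eqref{eq:square}, $\sum_\ell a_\ell^2\le5\|s_k^*\|_2^2$, which is
at most $5n^{5/4}$ if $k$ is regular.

For every $\tau$, the partial sums define a supermartingale
$\exp(-\tau\sum a_\ell\sigma_\ell-\frac{\tau^2}2\sum a_\ell^2)$. Markov's
inequality with $\tau=(\eta n/10)/(5n^{5/4})$ gives
\[
\mathbb P\bigl(k\text{ is regular and }(s_k^*-s_k^t)^\top v\le-\eta n/10\bigr)
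\le\exp\bigl(-\eta^2n^{3/4}/1000\bigr)\le e^{-\sqrt n}.
\]
There are at most $2N^2K_0=2N^7\le2^{T+1}<e^{\sqrt n}$ choices of $k$, $t$ and
$v$. Hence some outcome of the tosses avoids all of these events. Fix one.

By \eqref{eq:current}, every regular scenario then has
$(s_k^*)^\top v\ge\eta n/10$ for all $v\in V_k$. Since $\|s_k^*\|_1=n$, every
point of $\conv(V_k)$ has $\ell_\infty$-norm at least $\eta/10$.
Lemma~\ref{lem:gap} yields $\znac\ge\eta/120=5\eps/3$, which completes the
proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

At a fixed accuracy, the $nK$ nonanticipativity constraints of a two-stage SMIP
can be replaced by a number of group sums that is logarithmic in $n$ and
independent of $K$. The groups can be found without ever solving a larger
master. To do so, a method driven by master solutions must repeatedly undo its
splits: the worst-case number of groups is $\Theta(\eps^{-1}\log n)$ with
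regrouping and $n^{\Theta(1/\eps^2)}$ with refinement alone.

The results have limits that suggest further work. The matching bounds assume
$\eps\ge n^{-1/10}$. For smaller $\eps$, refinement still needs
$\exp(\Omega(n^{1/5}\log n))$ groups, but we have not determined the exact
order. Theorems~\ref{thm:iterations} and~\ref{thm:main} concern deterministic
methods that learn about the instance through master solutions. They do not
cover randomized rules, or rules that inspect the scenario data or the whole
column pool. Finally, the analysis is worst-case, its constants are not
optimized, and we report no experiments. Regrouping adds only one counter per
constraint to an implementation of partition refinement, so a computational
comparison is a natural next step.

\end{document}
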